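# How Many Looks to See the Forest?

Claude

*Autonomous unpublished manuscript*

## Limits of Cascaded Bilateral Sampling for Matrices with Bounded Entries and Nuclear Norm

**Abstract.** Cascaded bilateral sampling sketches a matrix in two looks: a pilot batch of rows and columns is used to choose a follow-up batch. How much can a follow-up look gain, and can two looks match algorithms that read the whole matrix? We study these questions for $m\times n$ matrices with entries in $[-1,1]$, row and column mean squares at most $\rho$, and nuclear norm at most $\tau\sqrt{mn}$, where $\tau\ge1$. The rank-$k$ SVD of such a matrix has mean squared error at most $\varepsilon=\tau^2/k$. For $\varepsilon\le\rho\le\sqrt\varepsilon$, we prove that the best worst-case error attainable from $k$ rows and $k$ columns read in $t$ looks is $\varepsilon(\rho/\varepsilon)^{1/2^t}$, up to powers of $\log k$. Each look thus takes a square root of the gap to the SVD guarantee. For dense matrices with $\rho=\tau=1$, our bounds differ by less than one look. There, up to logarithms, every two-look algorithm has worst-case error at least $k^{-6/7}$, three looks achieve $k^{-7/8}$, and $(1+o(1))\log_2\log k$ looks are necessary and sufficient to reach $1/k$. The lower bound allows unlimited computation, while the upper bound takes time linear in $m+n$.

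## 1 Introduction

A matrix that is too large to read can still be approximated from a few of its rows and columns. Zhang et al. [1] proposed to do this with cascaded bilateral sampling (CABS). A random pilot sample gives an embedding of the rows and columns, and weighted $k$-means on that embedding selects a follow-up sample. In their experiments the second look brings the accuracy close to that of quadratic-cost algorithms. They call this effect algorithmic boosting, and they ask how to quantify it and which sampling scheme makes it largest. Their Theorem 2 gives a first answer by comparing upper bounds on the errors of the two looks.

How far can such a cascade go, if we may change the sampling rule, the reconstruction and the number of looks? A limit has to hold against every use of the data. A few complete rows reveal a lot about the spectrum, and an algorithm could use this to predict where later samples will be needed.

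We determine the limit for matrices with bounded entries and bounded nuclear norm. When the rows and columns have low energy, as in sparse data, an optimal look replaces the current error guarantee by its geometric mean with the SVD guarantee, up to logarithms. For dense matrices we determine the trade-off to within one look. In particular, the worst-case error of two looks can exceed that of the SVD by a power of the sampling budget, and the same holds for any constant number of looks.

The main result is the lower bound. Its hard matrices contain several generations of decoy blocks. Each generation has lower rank than the next, but the two cannot be told apart without nearly enough samples to learn the lower-rank block outright. For the upper bound we give a cascade that samples from its own estimated residual.

## 2 Related Work

### 2.1 Quadratic-Cost Algorithms

Random projection with $O(k)$ test vectors comes within a constant factor of the rank-$k$ SVD in Frobenius norm [2]. Sampling by squared lengths gives additive guarantees in the Frobenius [3] and spectral [4] norms. Deshpande et al. [5] introduced repeated sampling from the residual, which our algorithm also uses. These methods read the whole input to form their projections or probabilities.

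Several lower bounds are known for queries that involve the whole matrix. Kacham and Woodruff [6] bound the number of rounds needed for noisy linear measurements. Our observations are exact. For matrix–vector products, Chewi et al. [7] reduce adaptive algorithms on rotationally invariant inputs to block Krylov methods, and then compare spectra with matching moments; see also [8, 9]. We borrow both ideas. In that reduction the number of queries is a small power of the dimension. We need it to be within logarithmic factors of the rank, and we obtain this for few rounds through a coupling along a cycle.

### 2.2 Linear-Cost Algorithms

The pseudo-skeleton [10] reconstructs a matrix from sampled rows and columns. Chiu and Demanet [11] analyze it under incoherence, and Krishnamurthy and Singh [12] show that adaptivity weakens the incoherence needed in matrix completion. We assume neither incoherence nor exact low rank.

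The closest result we know is by Bhattacharjee, Musco and Rutkowski [13]. For symmetric $n\times n$ matrices with bounded entries, their truncated Nyström method has spectral error $\tilde O(n/\sqrt k)$ from $k$ non-adaptive columns. They also give a version that assumes access to column norms. Combined with singular value thresholding, as in Chatterjee [14], the former gives mean squared error $\tilde O(k^{-1/2})$ when the nuclear norm is at most $n$. Our cascade improves this to $\tilde O(k^{-1+1/2^t})$ with $t$ looks and no access to norms. Schedules with doubly exponential convergence are familiar from batched bandits [15].

## 3 Theoretic Limits of Bilateral Matrix Sketching

### 3.1 A Lower Bound for Every Cascade

Let $\mathcal A(\rho,\tau)$ consist of the real matrices $A$, of any size $m\times n$, such that

1. $|A_{ij}|\le1$ for all $i,j$;
2. every row and every column has mean square at most $\rho$;
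3. the nuclear norm satisfies $\|A\|_*\le\tau\sqrt{mn}$.

The last condition has a direct meaning for embeddings of the form used in CABS. If $A=USV^\top$ is an SVD, $P=US^{1/2}$ and $Q=VS^{1/2}$, then $\|A\|_*=\|P\|_F\|Q\|_F$. So $\tau$ bounds the product of the root-mean-square lengths of the embedded rows and columns.

A *$(k,t)$-algorithm* reads at most $k$ rows and $k$ columns in total, in $t$ batches called looks. Each batch may depend on earlier batches and on private randomness. The algorithm knows $\rho$ and $\tau$, and may output any matrix $\hat A$. Its *error* is $\|A-\hat A\|_F^2/(mn)$.

Throughout, $k$ exceeds an absolute constant, and
$$
\tau\ge1,\qquad \varepsilon=\tau^2/k,\qquad \varepsilon\le\rho\le1,\qquad g=\rho/\varepsilon\in[1,k].
$$
The zero matrix has error at most $\rho$. The rank-$k$ SVD has error at most $\sigma_{k+1}(A)\|A\|_*/(mn)\le\varepsilon$. Thus $g$ is the gap that sampling has to close. The letters $c,C$ denote positive absolute constants in the bounds below.

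**Theorem 1.** *For every $t\ge1$ there is $n\le k^3$ such that every $(k,t)$-algorithm has expected error at least*
$$
\frac{c\,\varepsilon}{\log^{24}k}\,\min\Big\{g^{1/2^t},\ \varepsilon^{-1/(2^{t+1}-1)}\Big\}
$$
*on some symmetric $n\times n$ matrix in $\mathcal A(\rho,\tau)$ with at most $\rho n$ nonzero entries per row. If $\rho\le\sqrt\varepsilon$, the minimum equals $g^{1/2^t}$.*

The proof is in Section 6. The bound extends to all dimensions that are multiples of $n$, by repeating rows and columns.

Zhang et al. suggest that general matrices are harder to sketch than positive semidefinite ones, and Theorem 1 gives a precise form of this. A positive semidefinite matrix with entries in $[-1,1]$ lies in $\mathcal A(1,1)$. One uniform Nyström look leaves a positive semidefinite residual of trace at most $n$ and spectral norm $\tilde O(n/k)$ [13], so its error is $\tilde O(1/k)$. For symmetric indefinite matrices in the same class, no constant number of looks achieves this.

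### 3.2 Hard Matrices: Nested Decoys

We outline the construction for $\tau=1$, ignoring logarithms. The matrix is block diagonal. It has $N_j$ blocks of type $j$, each with about $s_j$ eigenvalues of size $\sigma_j$. The nuclear norm permits $N_j=1/(s_j\sigma_j)$.

Suppose that blocks of higher type look like type $j$ until they have received about $s_j$ queries. After $j$ looks they are then still hidden among the $N_j$ decoys, so the next look gives each of them only $k/N_j$ queries. We therefore take $s_{j+1}=k/N_j$. Blocks that look alike must have equal energy, so $s_{j+1}\sigma_{j+1}^2=s_j\sigma_j^2$. These relations give
$$
k\sigma_{j+1}=\sqrt{k\sigma_j}.
$$
After $t$ looks the type-$t$ blocks remain unlearned, and their total energy is $N_ts_t\sigma_t^2=\sigma_t$.

The difficulty is to make blocks of very different rank look alike. We place the eigenvalues at the roots of a Chebyshev polynomial, and show that a slight displacement of these roots conceals a large number of new small eigenvalues.

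## 4 Cascaded Residual Sampling Framework

Each look of our cascade sketches the current residual and then denoises the updated estimate. It also reads validation rows and columns, which determine the probabilities for the next look.

Let $L=C_0\ln k$ for a large constant $C_0$, and put
$$
t'=\min\{t,\lceil\log_2\log_2k\rceil\},\qquad b=\lfloor k/(2t')\rfloor,\qquad e_*=28\cdot144^2L\tau^2/b .
$$

**Algorithm 1 (Cascaded residual sampling).** Start with $\hat A_0=0$, $e_0=\max\{\rho,e_*\}$, and uniform row and column probabilities $p,p'$. For $j=1,\dots,t'$, set $\lambda=28Le_{j-1}/b$, $\delta=16\sqrt\lambda$ and $e_j=9\tau\delta$, and do the following.

1. *Sampling.* Read $b$ rows drawn from $p$ and $b$ columns drawn from $p'$. Also read $b$ uniform rows and $b$ uniform columns for validation. All draws are independent.
2. *Sketching.* Apply `sketching` to $(A-\hat A_{j-1})/\sqrt{mn}$, with the first sample and parameter $\lambda$. Apply it also to the known matrix $\hat A_{j-1}/\sqrt{mn}$, with $b^2$ uniform rows and columns and parameter $28L/b^2$. Let $Z$ be the sum of the two results.
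3. *Denoising.* Obtain $M_j$ by deleting the singular values of $Z$ that are at most $2\delta$. Let $\hat A_j$ be $\sqrt{mn}\,M_j$ with its entries clipped to $[-1,1]$.
4. *Reweighting.* Take $p_i$ proportional to $e_j$ plus the mean square of row $i$ of $A-\hat A_j$ over the validation columns. Define $p'$ symmetrically.

Return $\sqrt{mn}\,M_{t'}$ in factored form. If $M_{t'}$ has rank above $k$ or Frobenius norm above $2$, return zero instead.

### 4.1 The `sketching` Routine

For $b$ rows drawn from $p$, let $S$ be the sampling matrix that selects each drawn row $i$ and scales it by $1/\sqrt{bp_i}$. Define the column sampling matrix $T$ in the same way. On input $X$, the routine forms $\mathbf C=XT$, $\mathbf R=SX$ and $\mathbf W=SXT$, and returns the regularized pseudo-skeleton
$$
\hat X=\mathbf C(\mathbf W^\top\mathbf W+\lambda I)^{-1}\mathbf W^\top\mathbf R .
$$
The second call in step 2 reads nothing from $A$. It only avoids forming $\hat A_{j-1}$ in full.

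### 4.2 The Optimal Rate of Algorithmic Boosting

**Theorem 2.** *Algorithm 1 is a $(k,t)$-algorithm. It uses $(m+n)\,\mathrm{poly}(k)$ operations and returns a matrix of rank at most $k$. On every $A\in\mathcal A(\rho,\tau)$, its expected error is at most*
$$
C\,\varepsilon\,g^{1/2^t}\log^2k .
$$

The proof is in Section 7. For $\rho\le\sqrt\varepsilon$, the two theorems match up to logarithms for every $t$. The table lists the resulting errors for $\tau=1$, with logarithms omitted.

| looks | $\rho=k^{-1/2}$, both bounds | $\rho=1$, lower bound | $\rho=1$, upper bound |
|---|---|---|---|
| 1 | $k^{-3/4}$ | $k^{-2/3}$ | $k^{-1/2}$ |
| 2 | $k^{-7/8}$ | $k^{-6/7}$ | $k^{-3/4}$ |
| 3 | $k^{-15/16}$ | $k^{-14/15}$ | $k^{-7/8}$ |

For $\rho=\tau=1$ the bounds interlace, because $1/2^{t+1}<1/(2^{t+1}-1)$. So for every fixed $t$, Algorithm 1 with $t+1$ looks beats every $t$-look algorithm by a power of $k$ in the worst case. Solving both bounds for $t$ shows that, for each fixed $a\ge3$, the least number of looks that guarantees error $(\log k)^a/k$ on $\mathcal A(1,1)$ is
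$$
\log_2\frac{\log k}{\log\log k}+O_a(1).
$$

## 5 Conclusion and Future Work

On $\mathcal A(\rho,\tau)$ with $\varepsilon\le\rho\le\sqrt\varepsilon$, the best possible boosting is a square root per look, up to logarithms. For denser matrices, the exact exponent at a fixed number of looks remains open. Our results are asymptotic and concern the worst case, so they are compatible with the good performance of CABS on particular data sets. We have not optimized the logarithmic factors or the dependence of the running time on $k$.

## 6 Proof of Theorem 1

We first study a single block, and then assemble the hard matrix.

### 6.1 What Queries Reveal about a Block

We identify a multiset $\Lambda$ of $D$ real numbers with a diagonal matrix. A *block with spectrum $\Lambda$* is $B=O^\top\Lambda O$, where $O$ is Haar orthogonal. A *query* $u$ returns $Bu$, which includes reading a row or a column.

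For a standard Gaussian $D\times K$ matrix $Z$, define the Gram data
$$
\Gamma_K(\Lambda)=(Z^\top\Lambda^dZ)_{0\le d\le2t}.
$$
For multisets of equal size, let $d_K(\Lambda,\Lambda')$ be the total variation distance between the laws of their Gram data. It satisfies the triangle inequality, is nondecreasing in $K$, and is unchanged by a common nonzero scaling. Adjoining the same eigenvalues to both multisets cannot increase it, since this adds an independent summand to the data.

**Proposition 1.**

*(a) A procedure making at most $K$ queries in at most $t$ rounds distinguishes blocks with spectra $\Lambda$ and $\Lambda'$ with advantage at most $d_K(\Lambda,\Lambda')$.*

*(b) Suppose $\Lambda$ contains $s$ copies of each of $a$ and $-a$, where $a>0$. Then the output $\hat B$ of any adaptive procedure satisfies*
$$
\mathbb E\|B-\hat B\|_F^2\ge sa^2\Pr(\text{at most } s/4 \text{ queries are made}).
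$$

*Proof.* We generate $O$ as the queries arrive. At each moment it has been revealed on a subspace $\mathcal D$, with image $\mathcal R$. By invariance of Haar measure, its conditional law on $\mathcal D^\perp$ is that of a uniform isometry onto $\mathcal R^\perp$.

A round is answered in two stages. First, whenever a query $u$ has a nonzero component in $\mathcal D^\perp$, we map that component, normalized, to the normalized projection onto $\mathcal R^\perp$ of a fresh column of $Z$. Second, whenever a vector $\Lambda Ou$ has a nonzero component in $\mathcal R^\perp$, we give that component, normalized, a uniform unit preimage in $\mathcal D^\perp$. The subspaces are updated after each extension. All answers $O^\top\Lambda Ou$ are then determined.

By induction, after round $j$ the constructed basis of $\mathcal R$ consists of linear combinations of the columns of $Z,\Lambda Z,\dots,\Lambda^jZ$. Computing their coefficients, and the coordinates of each $\Lambda Ou$ in this basis, requires only inner products among these columns. The transcript is therefore a function of $\Gamma_K(\Lambda)$ and independent randomness, and the function does not depend on $\Lambda$. This proves (a).

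For (b), condition on everything revealed, and suppose that at most $s/4$ queries were made. Then $\dim\mathcal D\le s/2$. The compression of $B$ to $\mathcal D^\perp$ has a rotation-invariant conditional law, so its conditional mean is a multiple of the identity. By interlacing, it has at least $s/2$ eigenvalues $\ge a$ and at least $s/2$ eigenvalues $\le-a$. Its squared Frobenius distance from any multiple of the identity is thus at least $sa^2$. Since the conditional mean minimizes the expected squared error, (b) follows. ∎

### 6.2 Hiding a Sign on a Cycle

Fix an integer $\ell\ge4$, and put
$$
q=2t\ell,\qquad \eta(s)=64s^{5/2}2^{-\ell}+2e^{-s/200}.
$$

**Proposition 2.** *Let $Z_1,\dots,Z_\ell$ be independent standard Gaussian $s\times h$ matrices, with $s\ge100h$. The two collections*
$$
\big((Z_x^\top Z_x)_{x\le\ell},\ (Z_x^\top Z_{x+1})_{x<\ell},\ \pm Z_\ell^\top Z_1\big)
$$
*have total variation distance at most $\eta(s)$.*

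*Proof.* Write $Z_x=Y_x(Z_x^\top Z_x)^{1/2}$. The $Y_x$ are independent uniform orthonormal $h$-frames, independent of the other factors. It suffices to compare $((Y_x^\top Y_{x+1})_{x<\ell},\pm Y_\ell^\top Y_1)$.

*Contraction.* For any frames $Y,Y'$ there is an orthogonal $R$ with
$$
RY=Y',\qquad \|R-I\|_F^2\le3\|Y-Y'\|_F^2. \tag{1}
$$
To see this, choose complementary frames for which $Y_\perp^\top Y'_\perp$ is diagonal with entries $c_i\in[0,1]$. Take $R=Y'Y^\top+Y'_\perp Y_\perp^\top$. Then $\|R-I\|_F^2=\|Y'-Y\|_F^2+\|Y'_\perp-Y_\perp\|_F^2$, and
$$
\|Y'_\perp-Y_\perp\|_F^2=2\sum(1-c_i)\le2\sum(1-c_i^2)=2\|(Y-Y')^\top Y'_\perp\|_F^2\le2\|Y-Y'\|_F^2 .
$$

Set $Y'_1=-Y_1$. For $x\le\ell-2$, let $R_x$ be the matrix in (1) for $Y_x,Y'_x$, and set $Y'_{x+1}=R_xY_{x+1}$. The primed frames are again independent and uniform, and $Y_x'^\top Y'_{x+1}=Y_x^\top Y_{x+1}$. Moreover,
$$
\mathbb E\|Y'_{x+1}-Y_{x+1}\|_F^2=\frac hs\,\mathbb E\|R_x-I\|_F^2\le\frac14\,\mathbb E\|Y'_x-Y_x\|_F^2 .
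$$
Hence $\Delta=\|Y'_{\ell-1}-Y_{\ell-1}\|_F$ satisfies $\mathbb E\Delta\le8\sqrt h\,2^{-\ell}$.

*The last frame.* Use the primed frames for the plus sign and the unprimed frames for the minus sign. Conditionally on the frames so far, it remains to compare $U^\top Y$ with $U'^\top Y$. Here $Y$ is a fresh uniform frame, $U=[Y_{\ell-1},Y_1]$ and $U'=[Y'_{\ell-1},Y_1]$.

Put $G=U^\top U$ and $G'=U'^\top U'$, so that $\|G-G'\|_2\le\Delta$. The two conditional laws are those of $G^{1/2}X$ and $G'^{1/2}X$, where $X$ consists of the first $2h$ rows of $Y$. By [16, Chapter 7], $X$ has density
$$
\phi(X)\propto\det(I-X^\top X)^{(s-3h-1)/2}\,\mathbf 1\{X^\top X\prec I\}.
$$
This is nonincreasing in $X^\top X$ in the semidefinite order.

Suppose $G\succeq I/2$ and $\Delta\le1/4$, and let $\gamma=1+2\Delta$. The singular values of $F=G^{-1/2}G'^{1/2}$ lie in $[1/\gamma,\gamma]$. The density $|\det F|^{-h}\phi(F^{-1}X)$ of $FX$ and the density $\phi(X)$ are therefore both at least $\gamma^{-2h^2}\phi(\gamma X)$. This common lower bound has integral $\gamma^{-4h^2}\ge1-8h^2\Delta$. So the conditional distance is at most $8h^2\Delta$, a bound that is trivial when $\Delta>1/4$.

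Finally, $G\succeq I/2$ holds whenever $\|Y_1^\top Y_{\ell-1}\|_2\le1/2$. The extreme singular values of a standard Gaussian $r\times h$ matrix, $r\ge h$, lie within $\sqrt r\pm(\sqrt h+y)$, each bound failing with probability at most $e^{-y^2/2}$ [17]. With $y=\sqrt s/10$, this gives
$$
\|Y_1^\top Y_{\ell-1}\|_2\le\frac{\|Y_1^\top Z_{\ell-1}\|_2}{\sigma_{\min}(Z_{\ell-1})}\le\frac38
$$
except with probability $2e^{-s/200}$. Averaging the conditional distance completes the proof. ∎

Write $s\times\Lambda$ for the union of $s$ copies of a multiset $\Lambda$.

**Proposition 3.** *Let $p_+,p_-$ be real polynomials of degree $q+1$ that differ by a constant. Suppose their root sets $\Lambda_+,\Lambda_-$ each consist of $q+1$ distinct real numbers. If $s\ge300tK$, then $d_K(s\times\Lambda_+,s\times\Lambda_-)\le\eta(s)$.*

*Proof.* We first realize the root sets as the spectra of two weighted cycles that differ in one sign. This is the classical inverse problem for periodic Jacobi matrices [18], and we include a construction.

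Scale $p_\pm$ to be monic. Let $\chi=p_\pm'/(q+1)$, with roots $\mu_1,\dots,\mu_q$. Partial fractions and strict interlacing give
$$
\frac{p_\pm(x)}{\chi(x)}=x-a-\sum_j\frac{r_j^\pm}{x-\mu_j},\qquad r_j^\pm=-\frac{p_\pm(\mu_j)}{\chi'(\mu_j)}>0,
$$
with the same $a$ for both signs. Define vectors $f,y$ by $f_j\pm y_j=\sqrt{r_j^\pm}$, and let $H=\operatorname{diag}(\mu_j)$. Then
$$
\begin{pmatrix}a&(f\pm y)^\top\\ f\pm y&H\end{pmatrix}
$$
has characteristic polynomial $p_\pm$.

The product $f_jy_j$ is a constant multiple of $1/\chi'(\mu_j)$. Also, $\sum_j\mu_j^d/\chi'(\mu_j)=0$ for $d\le q-2$. So $y$ is orthogonal to $f,Hf,\dots,H^{q-2}f$. Since all $f_j>0$, the vectors $f,Hf,\dots,H^{q-1}f$ form a basis. After Gram–Schmidt, $H$ becomes tridiagonal, $f$ is a multiple of the first basis vector, and $y$ is a multiple of the last. We obtain symmetric matrices $J_\pm$ with spectra $\Lambda_\pm$, supported on the diagonal and the edges of the cycle $0,1,\dots,q$. They differ only in the sign of the edge $\{q,0\}$.

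By rotational invariance of the Gaussian law, the Gram data of $s\times\Lambda_\pm$ are distributed as
$$
\Big(\sum_{u,v}(J_\pm^d)_{uv}\,G_u^\top G_v\Big)_{0\le d\le2t}, \tag{2}
$$
where $G_0,\dots,G_q$ are independent standard Gaussian $s\times K$ matrices.

Cut $0,\dots,q$ into $\ell$ consecutive arcs of $2t$ or $2t+1$ vertices. Concatenate the $G_u$ of arc $x$ into a matrix $Z_x$, and pad it with fresh Gaussian columns to width $h=3tK$. A walk of at most $2t$ steps stays within its starting arc and the two adjacent arcs. It crosses $\{q,0\}$ an odd number of times exactly when one endpoint is in the first arc and the other is in the last. Thus, for both signs, (2) is the same function of the corresponding collection in Proposition 2. ∎

### 6.3 Concealing Many Small Eigenvalues

Let $\mathcal T$ be the root set of the Chebyshev polynomial $T_q$. Recall that $q$ is even.

**Proposition 4.** *Let $\Theta$ be a multiset made of pairs $\pm\theta$, with $\sum_{\theta\in\Theta}\theta^2\le1/(100q^4)$. There is a set $\mathcal T'\subset(-1,1)$ of $q$ points, symmetric about zero, such that for $s\ge300tK$,*
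$$
d_K\big(s\times(\mathcal T\cup\{|\Theta|\text{ zeros}\}),\ s\times(\mathcal T'\cup\Theta)\big)\le|\Theta|\,\eta(s).
$$

*Proof.* Give the polynomials of degree at most $q$ the supremum norm on $[-1,1]$. The operator $(\Phi f)(x)=(f(x)-f(0))/x$ lowers degrees. Markov's inequality $\|f'\|\le q^2\|f\|$ gives $\|\Phi\|\le q^2$.

List $\Theta$ as $\theta_1,\theta_2,\dots$, with opposite pairs adjacent. Put $f_0=T_q$ and $f_i=(I-\theta_i\Phi)^{-1}f_{i-1}$. Then
$$
xf_{i-1}(x)=(x-\theta_i)f_i(x)+\theta_if_i(0). \tag{3}
$$
Each completed pair contributes the factor $(I-\theta^2\Phi^2)^{-1}$, and at most one factor is unpaired. Since $|\theta_i|q^2\le0.1$ and $\sum\theta_i^2q^4\le0.01$, expanding in powers of $\Phi$ gives
$$
\|f_i-T_q\|\le(0.9\cdot0.99)^{-1}-1<\tfrac14 .
$$
So $f_i$ alternates in sign at the $q+1$ extreme points of $T_q$, and has $q$ simple roots in $(-1,1)$. None of them satisfies $|x|\le1/(10q^2)$, because $|T_q|\ge0.9$ there.

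Consequently $xf_{i-1}$ and $(x-\theta_i)f_i$ both have simple real roots. By (3), Proposition 3 applies to them. At cost $\eta(s)$, it replaces a zero and the roots of $f_{i-1}$ by $\theta_i$ and the roots of $f_i$. We sum these costs and let $\mathcal T'$ be the root set of the last polynomial. That polynomial is even, since $\Phi^2$ preserves evenness. ∎

### 6.4 The Hard Matrix

Decreasing $\rho$ shrinks the class. We may therefore replace $g$ by the smaller of $g$ and $\varepsilon^{-1/(2-2^{-t})}$, and assume
$$
\rho\,g^{1-2^{-t}}\le1. \tag{4}
$$
Let $\beta=\lceil\ln^6k\rceil$. We must prove a lower bound of order $\varepsilon g^{1/2^t}/\beta^4$.

We use $A=nM$, where $M$ is block diagonal with $N$ independent blocks of order $D$, arranged in uniformly random order, and $n=ND$. The error is $\|M-\hat A/n\|_F^2$. Each row or column read is one query to one block. By averaging, it suffices to treat deterministic algorithms. We may assume that they respect their budgets of $t$ looks and $2k$ queries on all inputs. We may also clip their outputs to $[-1,1]$, which cannot increase the error on the class.

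**Case 1: $g^{1/2^t}\ge\beta$.** Here $2^t\le\ln k$. Take $\ell=\lceil10\log_2k\rceil$, so that $100q^5\le\beta$ for large $k$.

*Parameters.* Let $w$ be the largest multiple of $\beta$ not exceeding $g^{1/2^t}$. For $1\le j\le t$, define the positive integers $v_j=w^{2^{t-j}}/\beta$. Then
$$
w\ge\tfrac12g^{1/2^t},\qquad v_j=\beta v_{j+1}^2,\qquad v_1^2\le g/\beta^2,\qquad v_1\cdots v_t\le w^{2^t-1}\le1/\rho,
$$
where the last step uses (4).

Choose a multiple $N_0$ of $v_1\cdots v_t$ in $[1/\rho,2/\rho]$. Since $N_0\le2k$, we can choose a multiple $\kappa$ of $N_0$ in $[\beta k,2\beta k]$. For $1\le j\le t$, set
$$
N_j=\frac{N_{j-1}}{v_j},\qquad s_j=\frac{\kappa}{N_{j-1}},\qquad \sigma_j=\frac{\tau v_j}{\beta\kappa},\qquad K_j=\Big\lfloor\frac{s_j}{300t}\Big\rfloor .
$$
The $N_j$ and $s_j$ are integers, with $s_{j+1}=v_js_j$ and $\beta/2\le s_j\le2\beta k$. In particular, $K_j\ge s_j/(600t)$. Substitution gives
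$$
N_js_j\sigma_j=\frac\tau\beta,\qquad
s_{j+1}\sigma_{j+1}^2=\frac{s_j\sigma_j^2}{\beta},\qquad
N_0^2s_1\sigma_1^2\le\frac2{\beta^5},\qquad
N_ts_t\sigma_t^2\ge\frac{\varepsilon w}{2\beta^4}. \tag{5}
$$

*Spectra.* For $1\le j<t$, apply Proposition 4 to $\Theta_j=v_j\times(\sigma_{j+1}/\sigma_j)\mathcal T$. By (5), its sum of squares is at most $q/\beta\le1/(100q^4)$. Call the resulting set $\mathcal T'_j$.

Let $D=q(s_1+\dots+s_t)$. Let $\Lambda_0$ consist of $D$ zeros, and for $1\le j\le t$ let
$$
\Lambda_j=\bigcup_{1\le i<j}(s_i\times\sigma_i\mathcal T'_i)\ \cup\ (s_j\times\sigma_j\mathcal T),
$$
padded with zeros to size $D$. We have $|\Theta_j|\le k$ and $\eta(s_j)\le k^{-4}$. Proposition 4 therefore gives $d_{K_j}(\Lambda_j,\Lambda_{j+1})\le k^{-3}$. The $K_j$ are nondecreasing, so
$$
d_{K_j}(\Lambda_j,\Lambda_t)\le1/k\qquad(1\le j\le t). \tag{6}
$$
The matrix $M$ has $N_j$ blocks with spectrum $\Lambda_j$, for each $0\le j\le t$. We call these the blocks of type $j$.

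*A type-$t$ block receives few queries.* Mark one such block. Let $H_j$ count the queries it receives in the first $j$ looks. Let $\mathcal F_j$ be the event that $H_j>K_j$ while $H_i\le K_i$ for all $i<j$.

Compare $\Pr(\mathcal F_j)$ with its value in the experiment where the marked block has type $j-1$ instead. For $j=1$ the two values agree, because the first batch does not depend on the input.

For $j\ge2$, consider a procedure that knows the order of the blocks and all unmarked blocks. It simulates the algorithm, and stops before answering any look $i$ that would make $H_i>K_i$. To decide $\mathcal F_j$ it needs the indices requested in look $j$, but not the answers. It thus makes at most $K_{j-1}$ queries to the marked block, in at most $j-1$ rounds. By Proposition 1(a) and (6), the two probabilities differ by at most $1/k$.

In the modified experiment, the marked block is exchangeable with the $N_{j-1}$ other blocks of its type. Hence $\mathbb EH_j\le2k/N_{j-1}\le2s_j/\beta$ there. Markov's inequality now gives, in the original experiment,
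$$
\sum_{j=1}^t\Pr(\mathcal F_j)\le t\Big(\frac{1200t}{\beta}+\frac1k\Big)\le\frac12 .
$$
So with probability at least $1/2$, the marked block receives at most $K_t\le s_t/4$ queries.

Apply Proposition 1(b) with $a=\sigma_t\cos(\pi/(2q))$, for which $a^2\ge\sigma_t^2/2$. Summing over the type-$t$ blocks and using (5), we obtain
$$
\mathbb E\,\mathrm{error}\ge\frac{N_ts_t\sigma_t^2}{4}\ge\frac{\varepsilon g^{1/2^t}}{16\beta^4}. \tag{7}
$$

By (5), we also have $\|M\|_*\le\sum_jtN_jqs_j\sigma_j=t^2q\tau/\beta$. Furthermore, $\|\Lambda_j\|_F^2\le2qs_1\sigma_1^2$ and $N_0\le N\le(t+1)N_0$. For large $k$ it follows that, for every spectrum $\Lambda$ used,
$$
\|M\|_*\le\tau,\quad N\ge1/\rho,\quad D\ge\beta,\quad n\le k^3,\quad \operatorname{tr}\Lambda=0,\quad N\|\Lambda\|_F\le1/\beta. \tag{8}
$$

**Case 2: $g^{1/2^t}<\beta$.** Let $N=\lceil1/\rho\rceil$, and choose a multiple $\kappa$ of $N$ in $[\beta k,2\beta k]$. Put $s=\kappa/N$ and $\sigma=\tau/(\beta\kappa)$. Give every block the spectrum $\Lambda=s\times\{\sigma,-\sigma\}$. Then $\|M\|_*=2\tau/\beta$ and $N^2\|\Lambda\|_F^2\le4/\beta^3$, so (8) holds again.

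On any input, at most $8k/s\le N/2$ blocks receive more than $s/4$ queries. By Proposition 1(b), the expected error is at least $Ns\sigma^2/2\ge\varepsilon/(4\beta^3)$. This exceeds the final bound in (7).

**Membership in the class.** In both cases, (8) gives $\|A\|_*\le\tau n$, and each row has at most $D\le\rho n$ nonzero entries. It remains to bound the entries.

For a block $B$ and a fixed unit vector $u$, the variable $n\,u^\top Bu$ has the law of $ND\,z^\top\Lambda z/\|z\|^2$, where $z$ is standard Gaussian. If its absolute value exceeds $1$, then either $\|z\|^2<D/2$ or $|z^\top\Lambda z|>\beta\|\Lambda\|_F/2$. Since $D\ge\beta$ and $\operatorname{tr}\Lambda=0$, Bernstein's inequality bounds the probability of these events by $Ce^{-c\beta}$.

Take a union bound over all blocks, with $u$ ranging over the coordinate vectors and their normalized pairwise sums and differences. By polarization, all entries of $A$ lie in $[-1,1]$ except with probability $k^{-2}$. When they do, $A\in\mathcal A(\rho,\tau)$.

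By (8), $\|M\|_F\le1$, so a clipped output always has error at most $4$. Inputs outside the class thus contribute at most $4k^{-2}$ to the expected error. Since $\varepsilon\ge1/k$, this is less than half of the final bound in (7). This proves Theorem 1. ∎

## 7 Proof of Theorem 2

We use the following consequence of Bernstein's inequality, valid when $C_0$ is large. Let $\bar\xi$ be the average of $b$ independent copies of a variable in $[0,16]$ with mean $\mu$, and let $e\ge L/b$. Then
$$
\Pr\big(|\bar\xi-\mu|>\mu/2+e\big)\le2\exp(-L/75)\le k^{-20}. \tag{9}
$$
In the next two propositions, $b$ may be any sample size up to $k^2$. The first is a standard sampling bound, modified to allow a few exceptional rows.

**Proposition 5.** *Let $S$ sample $b$ rows from $p$. Suppose the rows of $Y$ with $\|Y_i\|^2>\lambda bp_i/L$ have total squared norm at most $\lambda k^{-4}$. Then, with probability at least $1-k^{-3}$,*
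$$
\tfrac12(Y^\top Y+\lambda I)\preceq Y^\top S^\top SY+\lambda I\preceq2(Y^\top Y+\lambda I).
$$

*Proof.* The exceptional rows have total probability at most $Lk^{-4}/b$. So none is drawn, except with probability $Lk^{-4}$. Setting them to zero changes $Y^\top Y$ by at most $\lambda k^{-4}$ in spectral norm. It therefore suffices to prove the claim with constants $3/4$ and $5/4$ when there are no exceptional rows.

Let $y_1,\dots,y_b$ be the columns of $(Y^\top Y+\lambda I)^{-1/2}Y^\top S^\top$. Then $\|y_i\|^2\le1/L$. The matrix $\Sigma=\sum_i\mathbb Ey_iy_i^\top$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le b$.

We apply the intrinsic-dimension Bernstein inequality [19, Chapter 7]. For independent centered symmetric matrices with $\|X_i\|_2\le R$ and $\sum\mathbb EX_i^2\preceq V$, it states that
$$
\Pr\Big(\big\|\textstyle\sum X_i\big\|_2\ge u\Big)\le\dfrac{8\operatorname{tr}V}{\|V\|_2}\exp\Big(\dfrac{-u^2/2}{\|V\|_2+Ru/3}\Big)
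\qquad\text{for } u\ge\|V\|_2^{1/2}+R/3 .
$$
Take $X_i=y_iy_i^\top-\mathbb Ey_iy_i^\top$, $R=1/L$, $u=1/4$, and $V=(\Sigma+zz^\top)/L$ for any unit vector $z$. The failure probability is at most $8(b+1)\exp(-L/70)$, which suffices. ∎

Let $E$ be an $m\times n$ matrix with row mean squares $r_i$. We call $p$ *$e$-adapted* to $E$ if $p_i\ge1/(4m)$ for all $i$, and $r_i\le8emp_i$ for all but $k^{-10}m$ rows. The definition for columns is symmetric.

**Proposition 6.** *Let $E$ have entries in $[-2,2]$, and let $p,p'$ be $e$-adapted to $E$, where $e\ge L/b$. Put $X=E/\sqrt{mn}$ and $\lambda=28Le/b$. With probability at least $1-3k^{-3}$, the output of `sketching` satisfies $\|X-\hat X\|_2\le8\sqrt\lambda$.*

*Proof.* Note that $\lambda k^{-4}\ge40k^{-10}$. The columns of $X$ with squared norm above $8ep'_j$ have total squared norm at most $4k^{-10}$. Proposition 5, applied to $X^\top$, thus gives $XX^\top\preceq2(\mathbf C\mathbf C^\top+\lambda I)$. Put
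$$
Y=\mathbf C^\top(\mathbf C\mathbf C^\top+\lambda I)^{-1}X,\qquad F=X-\mathbf CY .
$$
Then $Y^\top Y+F^\top F/\lambda=X^\top(\mathbf C\mathbf C^\top+\lambda I)^{-1}X\preceq2I$. Hence $\|Y\|_2^2\le2$ and $\|F\|_2^2\le2\lambda$.

For each row $i$, the quantity $m\|\mathbf C_i\|^2$ is an average of $b$ independent variables in $[0,16]$ with mean $r_i$. By (9) and Markov's inequality, with probability at least $1-k^{-10}$ it is at most $2r_i+e$ for all but $k^{-10}m$ rows. So all but $2k^{-10}m$ rows of $[X,\mathbf C]$ have squared norm at most $(3r_i+e)/m\le28ep_i$. The remaining rows have total squared norm at most $40k^{-10}$.

Since $S$ is independent of $\mathbf C$, Proposition 5 applies to $[X,\mathbf C]$. Testing its conclusion on vectors of the forms $(0,v)$ and $(v,-Yv)$ gives
$$
\mathbf C^\top\mathbf C\preceq2(\mathbf W^\top\mathbf W+\lambda I),\qquad
\|SF\|_2^2\le2\|F\|_2^2+\lambda(1+\|Y\|_2^2)\le7\lambda .
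$$
Finally, $\mathbf R=\mathbf WY+SF$, so
$$
\hat X-X=\mathbf C(\mathbf W^\top\mathbf W+\lambda I)^{-1}(\mathbf W^\top SF-\lambda Y)-F .
$$
Splitting the inverse into two square roots bounds the norm of this matrix by $\sqrt2(\sqrt{7\lambda}+\sqrt{2\lambda})+\sqrt{2\lambda}\le8\sqrt\lambda$. ∎

We now analyze Algorithm 1. Its schedule satisfies
$$
e_j=\sqrt{e_*e_{j-1}}\ \ge\ e_*\ \ge\ L/b .
$$
We show by induction that, with high probability, the probabilities used in look $j$ are $e_{j-1}$-adapted to $A-\hat A_{j-1}$. For $j=1$ this follows from $e_0\ge\rho$. Write $M=A/\sqrt{mn}$.

*Sketching.* Proposition 6 applies to the first call in step 2 by the induction hypothesis. It applies to the second call with sample size $b^2$ and $e=1$, and the parameter of that call is at most $\lambda$. Hence $\|Z-M\|_2\le\delta$, except with probability $6k^{-3}$.

*Denoising.* Let $r=\operatorname{rank}M_j$. By Weyl's inequality, the first $r$ singular values of $M$ exceed $\delta$. Thus $r\delta\le\tau$ and $\|M_j\|_*\le\tau+r\delta\le2\tau$. Also $\|M-M_j\|_2\le3\delta$. Therefore
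$$
\|M-M_j\|_F^2\le\|M-M_j\|_2\,\|M-M_j\|_*\le9\tau\delta=e_j. \tag{10}
$$
The rank is at most $\tau/\delta=9\tau^2/e_j\le k$. Clipping cannot increase the error, so $\hat A_j$ also has error at most $e_j$.

*Reweighting.* The validation sample is independent of $\hat A_j$. Let $\omega_i\ge e_j$ be the unnormalized row weights in step 4, and let $r_i$ be the row mean squares of $A-\hat A_j$. Apply (9) to the mean squares of the validation columns. Except with probability $k^{-20}$, we get $\sum_i\omega_i\le4e_jm$, and so
$$
p_i\ge\frac{\omega_i}{4e_jm}\ge\frac1{4m}.
$$
For each $i$, (9) also gives $\omega_i\ge r_i/2$ except with probability $k^{-20}$. By Markov's inequality, with probability at least $1-k^{-10}$ this holds for all but $k^{-10}m$ rows. These rows satisfy $r_i\le8e_jmp_i$. The columns are treated in the same way, which completes the induction.

*Error.* The total failure probability is at most $7t'k^{-3}\le k^{-2}$. Since $\|M\|_F\le1$, the returned matrix always has error at most $9$. If $\|M_{t'}\|_F>2$, replacing it by zero only reduces the error. So by (10), the expected error is at most $e_{t'}+9k^{-2}$.

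Since $e_*\ge\varepsilon$ and $g\le k$,
$$
e_{t'}=e_*(e_0/e_*)^{1/2^{t'}}\le e_*\,g^{1/2^{t'}}\le2e_*\,g^{1/2^t}.
$$
Together with $e_*=O(t'\varepsilon\log k)$ and $\varepsilon\ge1/k$, this gives the stated bound.

*Cost.* The algorithm reads at most $2bt'\le k$ rows, and as many columns, in $t'\le t$ looks. The matrices $Z$ and $M_j$ have rank at most $b^2+b$ and are stored in factored form. Each look evaluates $O(b^2)$ rows and columns of the clipped estimates from these factors. The SVD of $Z$ reduces to QR factorizations of its factors and an SVD of order $O(b^2)$. The total cost is $(m+n)\,\mathrm{poly}(k)$. This proves Theorem 2. ∎
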